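\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\naf}{\mathit{not}\;}
\newcommand{\lif}{\leftarrow}
\newcommand{\NE}{\mathrm{NEXPTIME}}
\newcommand{\coNE}{\mathrm{coNEXPTIME}}

\title{Synonymy of Function-Free Typed ASP Lambda Formulas\\ Is Decidable up to Order Three\\ and Undecidable at Order Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When English is translated into Answer Set Programming (ASP) in the style of Montague, the meaning of a word is a typed $\lambda$-term that builds part of a program. Baral, Dzifcak, Gonzalez and Gottesman defined a calculus of such terms and studied algorithms that learn them. We ask when two of its formulas are \emph{synonymous}, that is, when exchanging them never changes the answer sets of a sentence. For whole programs this is strong equivalence. We determine the complexity of synonymy for every bound on the order, in the calculus without function symbols and for inputs in normal form. As in the original calculus, formulas cannot erase their arguments, and application does not rename ASP variables. Up to order three, synonymy is $\coNE$-complete, and so no harder than strong equivalence. Without ASP variables it is coNP-complete up to order two and $\coNE$-complete at order three. At order four it is $\Pi^0_1$-complete, even for propositional formulas over two atoms with neither negation nor disjunction. Finally, if two formulas are compared only on arguments that share no ASP variable with them, the comparison is undecidable already at order three.
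\end{abstract}

\section{Introduction}

A system that translates English into a knowledge representation language needs a lexicon of word meanings. If it learns this lexicon, it must be able to tell whether a newly found meaning differs from one it already has. We study this task for the typed ASP $\lambda$-calculus of Baral et al.\ \cite{BDGG}. There a word denotes a $\lambda$-term over the connectives of ASP, and unknown meanings are found by solving equations $F@G=H$ or $G@F=H$ for $F$, where $@$ is application.

Such equations can have several solutions. Take the running example of \cite{BDGG}, in which ``Most birds fly'' and ``fly'' have the meanings
\[
H=\big(\mathit{fly}(X)\lif \mathit{bird}(X),\naf\neg \mathit{fly}(X).\big)
\qquad\text{and}\qquad G=\lambda x.\mathit{fly}(x).
\]
Both of the following meanings for ``Most birds'' satisfy $F@G=H$:
\begin{align*}
F_1&=\lambda v.\big(v@X\lif \mathit{bird}(X),\naf\neg\, v@X.\big),\\
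F_2&=\lambda v.\big(v@X\lif \mathit{bird}(X),\naf\neg \mathit{fly}(X).\big).
\end{align*}
They are not interchangeable. Apply them to $\lambda x.\mathit{swim}(x)$ and add the facts $\mathit{bird}(c)$ and $\neg\mathit{fly}(c)$. The first program derives $\mathit{swim}(c)$ and the second does not. We call two formulas \emph{synonymous} if no context separates them in this way. \emph{Can synonymy be decided?}

For formulas that are whole programs, synonymy is the strong equivalence of Lifschitz, Pearce and Valverde \cite{LPV}. It is coNP-complete for ground programs \cite{Lin,Turner} and $\coNE$-complete for function-free programs with variables \cite{EFTW}. These results concern order zero, whereas the algorithms of \cite{BDGG} work with formulas of order up to three. At higher orders one must also quantify over infinitely many arguments, and only over those that the calculus can express. To our knowledge this problem has not been studied.\footnote{Strong equivalence of higher-order logic programs is treated in \cite{CCKR}. There the programs themselves are higher-order. Here the programs are ordinary ones, and the higher-order terms only assemble them.}

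The closest results at higher types are Loader's. Observational equivalence is undecidable for PCF over the Booleans \cite{Loader01}, but decidable at all orders for unary PCF \cite{Loader98}, where a conjunction takes the place of the conditional. The ASP calculus also lacks a conditional, and its only connectives from a type to itself are conjunctions and a disjunction. One might therefore expect it to behave like unary PCF. We show that it does not.

For the function-free calculus and inputs in normal form, our contributions are the following.
\begin{itemize}
\item We show that non-synonymous formulas of order at most three are separated by arguments of exponential size. Up to order two, polynomial size suffices. This gives the decidable entries of Table~\ref{tab}.
\item We show that synonymy is undecidable at order four, using only two propositional atoms, facts, and rules with one body atom.
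\item We show that the comparison becomes undecidable at order three if the arguments are required to share no ASP variable with the two formulas.
\end{itemize}

\begin{table}[htb]
\centering
\begin{tabular}{l|ccc}
bound on the order & $0$, $1$ or $2$ & $3$ & $4$ or more\\
\hline
inputs without ASP variables & coNP & $\coNE$ & $\Pi^0_1$\\
arbitrary inputs & $\coNE$ & $\coNE$ & $\Pi^0_1$
\end{tabular}
\caption{The classes for which synonymy of function-free normal formulas is complete. The results for programs (order $0$) were known.}
\label{tab}
\end{table}

Section~2 recalls the calculus and strong equivalence. Section~3 defines synonymy and reduces it to a search for witnesses, and Section~4 gives examples. Section~5 states and proves the main theorems, and Section~6 concludes.

\section{Background}

\subsection{Typed ASP Lambda Calculus}

We follow \cite{BDGG}, leaving out function symbols of positive arity. The base types are $e$ (terms), $a$ (atoms), $l$ (literals), $g$ (literals possibly preceded by $\mathit{not}$), $h$ (heads), $d$ (bodies) and $t$ (programs). They have order $0$, and $\mathit{order}(A\to B)=\max(\mathit{order}(A)+1,\mathit{order}(B))$. Terms are the simply typed $\lambda$-terms over the following \emph{constructors}:
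\begin{itemize}
\item infinitely many object constants and infinitely many ASP variables, all of type $e$;
\item infinitely many predicate symbols of each arity $m\ge0$, of type $e^m\to a$;
\item $\neg:a\to l$ and $\mathit{not}:l\to g$, and inclusions $a\to l$, $l\to g$, $l\to h$, $g\to d$, which we do not write;\footnote{We allow these to be applied to every term, including a $\lambda$-variable, as the examples of \cite{BDGG} do.}
\item the rule formers $(U\lif V.)$, $(U\lif.)$ and $(\lif V.)$ of result type $t$, where $U:h$ and $V:d$;
\item a binary connective $\otimes_b:b\to b\to b$ for each $b\in\{h,d,t\}$, namely ``$\mathit{or}$'', the comma, and the union $\cup$ of programs.
\end{itemize}
Here $b^m\to B$ stands for $b\to\dots\to b\to B$. We call $h,d,t$ the \emph{list types} and $e,a,l,g$ the \emph{plain types}. Let $\prec$ be the strict partial order generated by
\[
e\prec a\prec l\prec g\prec d\prec t\qquad\text{and}\qquad l\prec h\prec t .
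\]
Every constructor other than the three $\otimes_b$ has argument types strictly below its result type.

\begin{definition}[Formula]
A term is \emph{non-erasing} if in each of its subterms $\lambda x.T$ the variable $x$ is free in $T$. A \emph{formula} is a non-erasing term without free $\lambda$-variables.
\end{definition}

ASP variables are constructors. So a formula may contain them, and reduction never renames them. \emph{Normal} means $\beta$-normal and $\eta$-long. The non-erasing terms are closed under substitution, $\beta$-reduction and $\eta$-expansion. We identify a formula of type $t$ with its normal form, which is an ASP program. We write $M@\bar F$ for $M@F_1@\cdots@F_k$.

\subsection{Answer Sets and Strong Equivalence}

A \emph{universe} for some formulas is a finite nonempty set $\mathcal U$ of object constants that includes all those occurring in them. The answer sets of a program \emph{over} $\mathcal U$ are the consistent answer sets of its grounding over $\mathcal U$. We use the logic of here-and-there with strong negation \cite{Pearce} in the following form.

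\begin{definition}[Interpretation]
Let $D_l=D_g=D_h=D_d=\{0,1,2\}$, let $D_t=\{0,1\}$, and let $D_a=\{(i,j)\in\{0,1,2\}^2:\min(i,j)=0\}$. An \emph{interpretation} $I$ consists of a finite nonempty domain $D_e$, an element of $D_e$ for each object constant, and a map $D_e^m\to D_a$ for each $m$-ary predicate symbol. An \emph{assignment} $\alpha$ maps the ASP variables to $D_e$.
\end{definition}

Given $I$ and $\alpha$, each formula of base type $b$ has a \emph{value} in $D_b$.
\begin{itemize}
\item If the atom $U$ has value $(i,j)$, then the literal $U$ has value $i$ and $\neg U$ has value $j$. The other inclusions preserve values.
\item $\naf U$ has value $2$ if $U$ has value $0$, and value $0$ otherwise.
\item ``$\mathit{or}$'' is the maximum. The comma and $\cup$ are the minimum.
\item A rule has value $1$ exactly when the value of its body is at most that of its head. A missing body counts as $2$ and a missing head as $0$.
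\end{itemize}
A program \emph{holds} in $I$ if it has value $1$ under every assignment.

Recall that an \emph{SE-model} of a ground program $P$ is a pair $\Gamma\subseteq\Delta$ of consistent sets of literals such that $\Delta$ satisfies $P$ and $\Gamma$ satisfies the reduct $P^\Delta$. We use Theorem~1 of \cite{Turner} and its proof. Ground programs with the same SE-models have the same answer sets. If $(\Gamma,\Delta)$ is an SE-model of only one of two programs, then adding to both a suitable set of facts and rules $L\lif L'$ over $\Delta$ makes their answer sets differ. The next lemma is the standard transfer of this theorem to programs with variables.

\begin{lemma}[Strong equivalence]\label{se}
If programs $P$ and $Q$ hold in the same interpretations, then they have the same answer sets over every universe for $P$ and $Q$. Otherwise there are a finite, possibly empty, set $R$ of ground rules and a universe over which $P\cup R$ and $Q\cup R$ have different answer sets.
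\end{lemma}

\begin{proof}
A pair $\Gamma\subseteq\Delta$ of consistent sets of ground literals over $\mathcal U$ corresponds to an interpretation with domain $\mathcal U$ in which the members of $\mathcal U$ denote themselves. A literal gets value $2$ if it is in $\Gamma$, value $1$ if it is in $\Delta\setminus\Gamma$, and value $0$ otherwise. Then $\Delta$ satisfies a ground rule exactly when a body value $\ge1$ implies a head value $\ge1$. Likewise $\Gamma$ satisfies its reduct exactly when a body value $2$ implies a head value $2$. So the pair is an SE-model of the grounding of $P$ exactly when $P$ holds. This proves the first claim.

Suppose that only one of $P,Q$ holds in $I$. Choose a universe $\mathcal U$ and a surjection $\mathcal U\to D_e$ that agrees with $I$ on the constants of $P$ and $Q$. Pull the predicates back along it. This does not change which of $P,Q$ holds, so the two groundings have different SE-models. Restrict a separating pair to the predicates of $P$ and $Q$, which makes it finite, and apply the cited theorem.
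\end{proof}

\section{Synonymy of Typed ASP Lambda Formulas}

\begin{definition}[Synonymy]
Formulas $M,N$ of type $A$ are \emph{synonymous} if, for every formula $C:A\to t$ and every universe $\mathcal U$ for $C,M,N$, the programs $C@M$ and $C@N$ have the same answer sets over $\mathcal U$.
\end{definition}

A context $C$ may use its argument many times, in nested positions. We first show that one use is enough, by adapting Milner's context lemma \cite{Milner} to non-erasing terms. A \emph{congruence} is an equivalence relation $\sim$ on the formulas of each base type that contains $\beta\eta$-equality and is preserved by the constructors. From now on we write the type of $M$ and $N$ as
\[
A=B_1\to\dots\to B_k\to b,\qquad b\text{ a base type}.
\]

\begin{lemma}[Context lemma]\label{ctx}
Let $\sim$ be a congruence, and suppose that $M@\bar F\sim N@\bar F$ for all formulas $F_i:B_i$. Then $T[M/w]\sim T[N/w]$ for every non-erasing term $T$ of base type with no free variable other than $w:A$.
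\end{lemma}

\begin{proof}
Take $M$ normal. We use induction on the length of the longest $\beta$-reduction of $T[M/w]$, and then on the size of $T$. If $T$ is a constructor applied to arguments, apply the induction hypothesis to the arguments. If $T$ has a head redex, contract it and apply the induction hypothesis.

Otherwise $T=w@\bar T$. For $k=0$ the claim is the assumption. For $k>0$, let $T'$ be the result of contracting the head redex of $M@\bar T$. Then $T[M/w]$ reduces to $T'[M/w]$ in one step, and so
\[
T[M/w]\sim T'[M/w]\sim T'[N/w]\sim M@\bar T[N/w]\sim N@\bar T[N/w]=T[N/w].\qedhere
\]
\end{proof}

\begin{definition}[Witness]
A \emph{witness} for $M,N$ consists of formulas $F_i:B_i$, an interpretation $I$ and an assignment $\alpha_0$ under which $M@\bar F$ and $N@\bar F$ have different values. If $b=t$, we also require that one of these two programs holds in $I$.
\end{definition}

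\begin{lemma}[Witnesses]\label{wit}
$M$ and $N$ are synonymous if and only if they have no witness.
\end{lemma}

\begin{proof}
Suppose there is no witness. For programs, let $U\sim V$ mean that they hold in the same interpretations. For the other base types, let it mean that their values always agree. This is a congruence, and $M@\bar F\sim N@\bar F$ for all $\bar F$. Lemma~\ref{ctx} with $T=C@w$ and Lemma~\ref{se} give synonymy.

Conversely, take a witness. If $b=t$, use the context $\lambda w.((w@\bar F)\cup R)$ with $R$ from Lemma~\ref{se}. We reduce the other cases to this one by placing $w@\bar F$ in a rule. Let $\bar Y$ list the ASP variables of $U=M@\bar F$ and $V=N@\bar F$, and let $r$ be a fresh predicate. If $b\in\{d,h\}$, assume by symmetry that $U$ has the smaller value at $\alpha_0$.
\begin{itemize}
\item For $b=d$, interpret $r$ so that the literal $r(\bar Y)$ always has the value of $U$. Then $(r(\bar Y)\lif U.)$ holds and $(r(\bar Y)\lif V.)$ does not.
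\item For $b=h$, give $r(\bar Y)$ the value of $V$. Then $(V\lif r(\bar Y).)$ holds and $(U\lif r(\bar Y).)$ does not.
\end{itemize}
Types $l$ and $g$ reduce to $d$ by inclusion. Type $a$ reduces to $l$ by inclusion or by $\neg$, and type $e$ reduces to $a$ by a fresh unary predicate.
\end{proof}

\section{Synonymy Examples}

The two examples below show the features of the calculus on which our decision procedure relies.

\subsection{Example 1}

Let $v$ have type $d\to d$, and consider $\lambda v.(q\lif v@q.)$ and $\lambda v.(q\lif q,v@q.)$. A formula $F:d\to d$ cannot erase its argument, so the body $F@q$ contains $q$. Both resulting rules therefore hold in every interpretation, and the formulas are synonymous by Lemma~\ref{wit}. Yet they denote different functions: give $q$ the value $0$ and let $v$ be the constant function $2$. So synonymy is not equality of denotations.

\subsection{Example 2}

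Let $v$ have type $e\to d$. The formulas $\lambda v.(\lif v@X.)$ and $\lambda v.(\lif v@Y.)$ are not synonymous. The argument $\lambda z.r(z,X)$ turns them into $(\lif r(X,X).)$ and $(\lif r(Y,X).)$. Thus an argument can read the ASP variables of the rule in which it is placed.

\section{Decidability and Complexity of Synonymy}

In this section $M$ and $N$ are normal formulas of the function-free calculus, and $n$ is the total size of $M$, $N$ and their type $A$.

\begin{theorem}[Small witnesses]\label{small}
Suppose that $A$ has order at most three and that $M,N$ are not synonymous. Then they have a witness in which $\bar F$ and $D_e$ have size $2^{O(n\log n)}$, all predicates in $\bar F$ have arity at most $3n$, and all ASP variables in $\bar F$ occur in $M$ or $N$. If $A$ has order at most two, both sizes can be taken polynomial in $n$.
\end{theorem}

\begin{theorem}[Complexity up to order three]\label{three}
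Synonymy of formulas of order at most three is $\coNE$-complete. It is hard already at type $t$, and also for formulas without ASP variables of type $((e\to t)\to t)\to t$. For formulas without ASP variables of order at most two it is coNP-complete, and hard already at type $t$.
\end{theorem}

\begin{theorem}[Undecidability at order four]\label{four}
Synonymy is $\Pi^0_1$-complete. It is hard already for formulas of order four whose type is built from $a$ and $t$, whose only predicates are two nullary symbols $p,q$, and which contain none of $\neg$, $\mathit{not}$, $\mathit{or}$ and the comma.
\end{theorem}

\begin{theorem}[Arguments standardized apart]\label{apart}
Given $M,N$ of the third-order type $((e\to l)\to t)\to t$, it is undecidable whether $M@F$ and $N@F$ are synonymous for every formula $F$ that shares no ASP variable with $M$ or $N$.
\end{theorem}

The type in Theorem~\ref{apart} is the one used in \cite{BDGG} to illustrate order three. We prove the theorems in turn.

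\subsection{Proof of Theorem \ref{small}}

We flatten the arguments of a witness into lists and then delete most list items. Two facts are needed.

The first is \emph{monotonicity}. Let $\sqsubseteq$ be equality on the plain types, the usual order on $D_h$ and $D_t$, and the \emph{reverse} of the usual order on $D_d$. In this subsection all comparisons of values refer to $\sqsubseteq$. Every constructor is monotone, so we may evaluate arbitrary terms in the hierarchy of monotone functions, ordered pointwise. Fix $I$ and $\alpha$. If a subterm is replaced by one whose value is at least as large under every valuation of its free variables, then the value of the whole term does not decrease. Note that $\otimes_d$ and $\otimes_h$ take the greater of two values, while $\otimes_t$ takes the smaller.

The second fact describes the formulas of order at most one.

\begin{lemma}[First-order formulas]\label{fo}
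Let $G$ be a formula of type $b_1\to\dots\to b_m\to b'$, where all of these are base types. Then $b_j\preceq b'$ for all $j$. If $b_j=b'$ for some $j$, the following also hold.
\begin{enumerate}
\item If $b'$ is plain, then $m=1$ and $G$ is the identity.
\item If $b'$ is a list type and $E$ has the value that is neutral for $\otimes_{b'}$, then $G@\cdots@U@\cdots$ and $U\otimes_{b'}(G@\cdots@E@\cdots)$ have the same value. Here $U$ and $E$ are the $j$th of $m$ arguments.
\end{enumerate}
\end{lemma}

\begin{proof}
The normal form of $G$ is $\lambda\bar y.T$, where $T$ is built from $\bar y$ by constructors and contains every $y_j$. Types do not increase on a path from the root of $T$ to a leaf, and they strictly decrease at every constructor other than $\otimes_h,\otimes_d,\otimes_t$. Hence $b_j\preceq b'$. If $b_j=b'$, only $\otimes_{b'}$ can occur above an occurrence of $y_j$. For plain $b'$ this means $T=y_j$. For a list type, the claim follows because $\otimes_{b'}$ is associative, commutative and idempotent on values.
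\end{proof}

\paragraph{Sites and parameters.}
Take a witness $(\bar F,I,\alpha_0)$ with $\bar F$ normal. If $b=t$, assume by symmetry that $M@\bar F$ holds in $I$. Write
\[
M=\lambda\bar x.T_M,\qquad N=\lambda\bar x.T_N,\qquad F_i=\lambda f_1\dots f_m.S_i ,
\]
where $m$ depends on $i$. A \emph{site} is an occurrence of a subterm of base type in $T_M$ or $T_N$. As $A$ has order at most three, all variables bound inside $T_M$ and $T_N$ have base type. So a site is such a variable, a constructor applied to sites, or a \emph{call}
\[
x_i@(\lambda\bar y_1.T_1)@\cdots@(\lambda\bar y_m.T_m)
\]
with sites $T_j$, where $m=0$ and empty $\bar y_j$ are allowed. We evaluate a site by reading $x_i$ as $F_i$ and taking the values of its other free variables from a valuation $\rho$. The value of the displayed call is the value of $S_i$ when each $f_j$ denotes the value of $\lambda\bar y_j.T_j$.

We call the $f_j$ \emph{parameters}. There are at most $n$ of them in all of $\bar F$. They have order at most one, so $S_i$ contains no abstraction.

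The type of each parameter is the type of some formula. Indeed, $T_M$ contains a call of $x_i$, and we can substitute formulas for the free variables of its argument $\lambda\bar y_j.T_j$. By Lemma~\ref{fo}, types therefore do not increase from the root of $S_i$ to its leaves. Every $f_j$ occurs in $S_i$, so the type of $T_j$ is at most that of the call. Thus
\begin{equation}\label{down}
\text{a site of type $b'$ contains only sites of types $\preceq b'$.}
\end{equation}
Call a parameter \emph{idle} if its type is $b'\to b'$ with $b'$ plain. By Lemma~\ref{fo}, every other parameter with a plain result type has strictly lower argument types.

We now change the witness in six steps. Whenever we use a fresh symbol, we redefine $I$ on it.

\paragraph{Step 1: Removing foreign ASP variables.}
Let $\bar Z$ list the ASP variables of $M$ and $N$. Replace every other ASP variable in $\bar F$ by a fresh constant denoting its value under $\alpha_0$. Values at $\alpha_0$ are unchanged, and the new value at any assignment is the old value at some assignment. So we still have a witness. From now on, assignments are assignments to $\bar Z$.

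\paragraph{Step 2: Flattening.}
Take fresh nullary predicates $\mathit{top}$ and $\mathit{bot}$ whose values as literals are $2$ and $0$. The \emph{units} $E_d=\mathit{top}$, $E_h=\mathit{bot}$ and $E_t=(\lif\mathit{bot}.)$ have neutral values. Mark one occurrence of each parameter, and apply the following rewritings in each $S_i$ for as long as possible.
\begin{enumerate}
\item[(a)] Replace $f@U$ by $U$, if $f$ is an unmarked occurrence of an idle parameter.
\item[(b)] Replace $f@\cdots@U@\cdots$ by $U\otimes_{b'}(f@\cdots@E_{b'}@\cdots)$, if $f$ is a parameter, the whole term and $U$ have the same list type $b'$, and $U$ is not $E_{b'}$.
\end{enumerate}
Each rewriting lowers the number of places where one applies. The marked occurrences survive, so the result $F_i'$ is a formula. By Lemma~\ref{fo}, for all formulas $\bar G$ the terms $F_i@\bar G$ and $F_i'@\bar G$ have the same value in $I$ under every assignment. This relation is a congruence. By Lemma~\ref{ctx} we may thus replace each $F_i$ by $F_i'$, one at a time.

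Every argument of a predicate symbol in $S_i$ is now a constant, a member of $\bar Z$, a parameter of type $e$, or a term containing a marked occurrence. Replace each occurrence of an atom $r(\dots)$ by $r'(\bar Z,\bar f,\bar W)$, where $r'$ is fresh, $\bar f$ lists the parameters of $F_i$ of type $e$, and $\bar W$ lists the old arguments that contain a marked occurrence. The old value is a function of the values of the new arguments, and we interpret $r'$ as this function. All arities are now at most $3n$.

A subterm of $S_i$ of plain type now has polynomial size. It contains at most $n$ applications of idle parameters, and at every other node the type strictly decreases.

A \emph{$b'$-list} is a subterm of list type $b'$ that is either some $S_i$ or an argument of a symbol whose result type is strictly above $b'$. Its \emph{items} are the terms obtained by splitting it at all its outer connectives $\otimes_{b'}$. Each item is a constructor or a parameter applied to at most $n$ arguments. By (b):
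\begin{itemize}
\item the arguments of a $d$-item or an $h$-item are plain terms or units, so the item has polynomial size;
\item the arguments of a $t$-item are plain terms, $d$-lists, $h$-lists, or the unit $E_t$, which we treat as indivisible.
\end{itemize}
We will delete items, but never the first item of a remaining list or an item containing a marked occurrence. Call these items \emph{essential}. Keeping them ensures that every $F_i$ remains a formula.

\paragraph{Step 3: Deleting $t$-items.}
By (\ref{down}), there are $t$-items only if $b=t$. Deleting them does not decrease any value, so $M@\bar F$ continues to hold. Again by (\ref{down}), it does not affect the values of sites of types other than $t$.

We claim that if a site $T:t$ has value $0$ under $\alpha_0$ and $\rho$, then there is a set of at most $|T|$ $t$-items such that the value stays $0$ whenever these items are kept. Use induction on $T$. For a variable or a rule, take the empty set. For a union, take the set for a part of value $0$. For a call of $x_i$, some item of $S_i$ has value $0$, and we keep it. The values of its arguments are not affected by deletions, because the parameters occurring in them have result types other than $t$. If the item is a rule, we are done. If it is $f_j@\bar U$, then $T_j$ has value $0$ under the extension of $\rho$ that sends $\bar y_j$ to the values of $\bar U$. We add the set for $T_j$ under that valuation. This proves the claim.

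Keep the set for $T_N$ and the essential $t$-items, and delete all other $t$-items. We still have a witness. It has at most $3n$ $t$-items, and hence at most $4n^2$ lists of type $d$ or $h$.

\paragraph{Step 4: Guarding.}
Take fresh predicates $\mathit{here}$ and $\mathit{away}$. Let the literal $\mathit{here}(\bar Z)$ have value $2$ at $\alpha_0$ and value $0$ at every other assignment. Let $\mathit{away}(\bar Z)$ have value $0$ at $\alpha_0$ and value $2$ at every other assignment. Add $\mathit{here}(\bar Z)$ as a new first item to every $d$-list, and $\mathit{away}(\bar Z)$ to every $h$-list.

At $\alpha_0$ the new items are neutral. At any $\alpha\ne\alpha_0$ they give each of these lists the greatest possible value, whichever other items it has. So if $b=t$, monotonicity shows that $M@\bar F$ has value $1$ at every $\alpha\neq\alpha_0$ after any deletion of inessential $d$-items and $h$-items. It remains only to preserve the two values at $\alpha_0$.

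\paragraph{Step 5: Deleting $d$-items and $h$-items.}
Fix the assignment $\alpha_0$. Deleting such items does not increase any value, and by (\ref{down}) it does not affect sites of plain type. For each site $T$ and valuation $\rho$ we define a set $J(T,\rho)$ of items such that the value of $T$ under $\rho$ is unchanged whenever these items are kept.

For a variable or a site of plain type, take the empty set. For any other constructor applied to sites, take the union of their sets. Now let $T$ be a call of $x_i$ of list type. For an item $f_j@\bar U$ in $S_i$, its \emph{support} is $J(T_j,\rho')$, where $\rho'$ extends $\rho$ by sending $\bar y_j$ to the present values of $\bar U$ in this call. Other items have empty support. If the support of an item is kept and its arguments keep their values, then the item keeps its value. Let $J(T,\rho)$ consist of
\begin{itemize}
\item for each $d$-list and each $h$-list in $S_i$, one item of greatest value in this call, together with its support; and
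\item the supports of all $t$-items of $S_i$.
\end{itemize}
Suppose that $J(T,\rho)$ is kept. The item chosen from a list has only plain terms and units as arguments, so it keeps its value. The value of the list therefore does not decrease, and by monotonicity it does not increase. This settles the case where $S_i$ is itself a $d$-list or an $h$-list. If $S_i$ is a $t$-list, it shows that all arguments of its items keep their values. Hence so do the items and $S_i$.

By induction, $|J(T,\rho)|\le(14n^2)^{\eta}$ for a site of height $\eta$, where leaves have height $1$. Keep the sets for $T_M$ and $T_N$ and the essential items, and delete the other $d$-items and $h$-items. We obtain a witness with $\bar F$ of size $2^{O(n\log n)}$.

If $A$ has order at most two, all $\bar y_j$ are empty and each site has a single valuation. Each of the at most $n$ sites then chooses at most $4n^2$ items, so $\bar F$ has polynomial size.

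\paragraph{Step 6: Shrinking the domain.}
Restrict $D_e$ to the values of $\bar Z$ under $\alpha_0$, the elements denoted by constants in $M,N,\bar F$, and one arbitrary element. Reinterpret the unused constants arbitrarily. The normal forms of $M@\bar F$ and $N@\bar F$ keep their values under all assignments into the smaller domain. This gives the required witness. \qed

\subsection{Proof of Theorem \ref{three}}

\paragraph{Upper bounds.}
By Lemma~\ref{wit}, non-synonymy can be established by guessing a witness as in Theorem~\ref{small} and checking it. The tables of the relevant predicates have at most $|D_e|^{3n}$ entries each, so the whole guess has size $2^{n^{O(1)}}$. For each of the at most $|D_e|^n$ assignments to $\bar Z$, compute bottom-up the table of values of every site. Such a table has at most $\max(|D_e|,5)^n$ entries, one for each valuation. An entry for a call of $x_i$ is computed in one pass through $S_i$, by looking up each parameter $f_j$ in the table for $T_j$. So non-synonymy is in $\NE$.

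Suppose that the order is at most two and $\bar Z$ is empty. Then $\bar F$ and $D_e$ have polynomial size, there is one assignment, and each site has one valuation. The evaluation reads only polynomially many entries of predicate tables, and we guess just those. So non-synonymy is in NP.

\paragraph{Lower bounds.}
Call an atom \emph{true} if its value as a literal is not $0$. For a clause $\chi$ of classical logic, let $\overline\chi$ be the body that contains $\naf U$ for each unnegated atom $U$ of $\chi$, and $U$ for each negated atom $U$. Then $(\lif\overline\chi.)$ has value $1$ exactly when $\chi$ is true.

Satisfiability of sentences $\varphi=\exists\bar y\,\forall\bar z\,\psi$, with $\psi$ quantifier-free and without equality or function symbols, is $\NE$-complete \cite{Lewis}. A satisfiable sentence of this form has a finite model. By naming subformulas with fresh predicates, we may assume that $\psi$ is a conjunction of clauses $\chi_1,\dots,\chi_s$. We may also assume that $\bar y$ is nonempty and that every $z_i$ occurs in $\psi$.

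For the known bounds at type $t$, read $\bar y$ as constants and $\bar z$ as ASP variables. The program $\bigcup_j(\lif\overline{\chi_j}.)$ is synonymous with $(\lif q.)\cup(\lif\naf q.)$ exactly when $\varphi$ is unsatisfiable. The same construction for propositional clauses gives coNP-hardness.

At order three, the argument can take over the role of the ASP variables. For $x:(e\to t)\to t$, abbreviate $x@(\lambda u_1.\,\cdots\, x@(\lambda u_m.T))$ by $x[\bar u].T$. With a fresh predicate $q$, let
\[
P=x[\bar y,\bar z].\bigcup_j\big(\lif q(\bar y),\overline{\chi_j}.\big),\qquad
M=\lambda x.P,\qquad
N=\lambda x.\big(P\cup x[\bar y].(\lif q(\bar y).)\big).
\]
These are formulas without ASP variables. If $\varphi$ has a finite model, name its elements $c_1,\dots,c_m$ and make $q$ true of exactly one tuple that satisfies $\forall\bar z\,\psi$. Then $F=\lambda f.(f@c_1\cup\dots\cup f@c_m)$ yields a witness.

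Conversely, take a witness $(F,I,\alpha_0)$. The program $N@F$ includes $M@F$, so at $\alpha_0$ the former has value $0$ and the latter has value $1$. The normal form of $F$ is $\lambda f.S$, where $S$ is a union of rules not containing $f$ and of at least one term $f@c$, with $c$ a constant or an ASP variable. Let $D'\subseteq D_e$ be the set of values of these $c$. The rules of $S$ occur in $M@F$, so they have value $1$. Hence $q$ is true of some tuple over $D'$. Since $M@F$ has value $1$, this tuple satisfies $\psi$ for all values of $\bar z$ in $D'$. So $\varphi$ has a model with domain $D'$. \qed

\subsection{Proof of Theorem \ref{four}}

Non-synonymy is recursively enumerable, because we can try all contexts and universes. For hardness we force an argument to spell out a derivation. The idea of submitting one unknown term to several tests, some of which only control its shape, comes from Loader's undecidability proofs \cite{Loader01}; see also \cite{Dud}. Our tests are designed for the existential rules of database theory.

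\paragraph{Existential rules.}
An \emph{existential rule} has the form $\phi(\bar u)\Rightarrow\exists\bar v\,\psi(\bar u,\bar v)$. Its \emph{premise} $\phi$ and its \emph{conclusion} $\psi$ are conjunctions of relational atoms of positive arity, without constants or equality. The premise contains all of $\bar u$ and may be empty. The conclusion is nonempty.

A \emph{derivation} is a finite sequence of steps. A step chooses a rule and a map $\theta$ from its variables to objects called \emph{nulls}. Every atom of $\theta\phi$ must have been produced by an earlier step, and $\theta$ must send $\bar v$ to distinct new nulls. The step \emph{produces} the atoms of $\theta\psi$.

Given a finite set $\Sigma$ of existential rules and a conjunction of atoms $\gamma$, it is $\Sigma^0_1$-complete to decide whether some derivation produces all atoms of some instance of $\gamma$ \cite{BV,CGK}. This is conjunctive query entailment, stated through the chase, with the database written as a rule with empty premise.

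Let $\Sigma=\{\sigma_1,\dots,\sigma_s\}$, and add the rule
\[
\sigma_0:\qquad\gamma\Rightarrow\exists v\,\bigwedge_R R(v,\dots,v),
\]
where $R$ ranges over all relations in $\Sigma$ and $\gamma$. The instance is positive exactly when some derivation uses $\sigma_0$. After a use of $\sigma_0$ every rule is applicable, so in that case some derivation uses every rule.

\paragraph{The two formulas.}
A \emph{place} of a rule is an occurrence of a variable in one of its atoms. If it is the $i$th argument of the relation $R$, its \emph{position} is $(R,i)$. For a rule $\sigma$ with $m$ premise places and $m'$ conclusion places, let
\[
B_\sigma=a^m\to(a^{m'}\to t)\to t .
\]
Let $B=B_{\sigma_0}\to\dots\to B_{\sigma_s}\to t$ and $A=B\to t$. The types $B_\sigma$, $B$ and $A$ have orders two, three and four.

For each of finitely many \emph{tests} $\tau$ we define a formula $G^\tau_\sigma=\lambda x_1\dots x_m.\lambda\kappa.T$ of type $B_\sigma$. Here $T$ is a union of ASP rules, called \emph{checks}, and of terms $\kappa@W_1@\cdots@W_{m'}$, called \emph{replies}.
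\begin{itemize}
\item There is a \emph{position test} for each position $\pi$, and one more for a dummy position $\pi=*$ that no place has. For each premise place $j$, it has the check $(x_j\lif.)$ if $j$ has position $\pi$, and $(q\lif x_j.)$ otherwise. It has one reply, in which $W_j=p$ if conclusion place $j$ has position $\pi$, and $W_j=q$ otherwise.
\item The \emph{atom test} has the check $(x_i\lif x_j.)$ for all premise places $i,j$ in the same atom, including $i=j$. It has a reply for each tuple $\bar W$ over $\{p,q\}$ that is constant on the places of each conclusion atom.
\item The \emph{variable test} has the check $(x_i\lif x_j.)$ for all premise places $i,j$ with the same variable, including $i=j$. It has a reply for each map $\mu$ from the existential variables of $\sigma$ to $\{p,q\}$. If conclusion place $j$ carries an existential variable $v$, then $W_j=\mu(v)$. Otherwise $W_j=x_i$, where $i$ is the first premise place with the same variable.
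\end{itemize}
Every $x_j$ occurs in a check and there is always a reply, so these terms are formulas. Let
\[
M=\lambda w.\Big((p\lif.)\cup\bigcup_\tau w@G^\tau_{\sigma_0}@\cdots@G^\tau_{\sigma_s}\Big).
\]
Let $N$ be obtained from $M$ by adding the fact $(q\lif.)$ to the checks of each $G^\tau_{\sigma_0}$. Both formulas can be computed from the instance and meet the restrictions of the theorem.

\paragraph{The effect of an argument.}
A normal formula of type $B$ has the form $F=\lambda f_{\sigma_0}\dots f_{\sigma_s}.S$. The term $S$ is a union of ASP rules and of \emph{nodes}
\[
f_\sigma@U_1@\cdots@U_m@(\lambda y_1\dots y_{m'}.S'),
\]
where $S'$ is again such a union. Each $U_j$ has type $a$, so it is either a closed atom or a variable bound by an enclosing node. We associate $U_j$ with premise place $j$ of $\sigma$, and $y_j$ with conclusion place $j$.

A \emph{run} of a test $\tau$ to a subterm of $S$ chooses one reply at each enclosing node. Working from the outside in, it substitutes a closed atom for each variable $y$ in scope. By $\beta$-reduction, the program $M@F$ consists of
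\begin{itemize}
\item the fact $(p\lif.)$;
\item for each test, each node and each run to that node, the checks of the node, with $U_j$ in place of $x_j$ and then instantiated by the run; and
\item the instances, under all runs, of the ASP rules written in $F$ itself.
\end{itemize}
The program $N@F$ has the same rules, together with $(q\lif.)$ if $F$ has a node for $\sigma_0$.

\paragraph{From a derivation to a separating argument.}
Take a derivation that uses every rule. Build a chain of nested nodes, one for each step, with the first step outermost. For each premise atom of a step, choose a conclusion atom of an earlier step that produced it. Pass the variables $y$ of that conclusion atom as the corresponding arguments $U_j$. Inside the last node put the rules $(y\lif y.)$ for all the bound variables $y$. The result $F$ is a formula, because it uses every $y$ and every $f_\sigma$.

Each variable is passed to a place with the same position as its own. The variables passed for one premise atom come from one conclusion atom. In a run of the variable test, the atom substituted for $y$ depends only on the null at the place of $y$ in the derivation. Hence every rule of $M@F$ is one of $(p\lif.)$, $(p\lif p.)$ and $(q\lif q.)$. The only answer set of $M@F$ is $\{p\}$, while that of $N@F$ is $\{p,q\}$. So $M$ and $N$ are not synonymous.

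\paragraph{From a witness to a derivation.}
Let $(F,I,\alpha_0)$ be a witness, and take all values at $\alpha_0$. Then $M@F$ has value $1$, $F$ has a node for $\sigma_0$, and $(q\lif.)$ has value $0$. Call a closed atom \emph{on} if its value as a literal is $2$, and \emph{off} otherwise. Thus $p$ is on and $q$ is off. A check $(U\lif.)$ forces $U$ to be on, and a check $(q\lif U.)$ forces it to be off. The pair of checks $(U\lif U'.)$ and $(U'\lif U.)$ forces both atoms to be on or both to be off.

Let $\nu_1,\dots,\nu_r$ be the nodes on the path from the root of $S$ to a node $\nu_r$ for $\sigma_0$. Consider the arguments $U_j$ of any one of them.
\begin{enumerate}
\item \emph{Each $U_j$ is a variable whose place has the same position $\pi$ as premise place $j$.} A closed atom would be on by the test for $\pi$ and off by the test for $*$. A variable whose place has another position receives $q$ in the test for $\pi$, which requires it to be on.
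\item \emph{The arguments for one premise atom are the variables of one conclusion atom of one earlier node, in the same order.} Suppose two of them belonged to different nodes, or to different conclusion atoms of one node. Then some run of the atom test would give $p$ to one and $q$ to the other, violating a check. The relation and the order agree by item 1.
\end{enumerate}
Now assign a null $\langle y\rangle$ to each variable $y$ bound by a node $\nu_i$, by induction on $i$. If the place of $y$ carries an existential variable $v$, let $\langle y\rangle=(i,v)$. Otherwise let $\langle y\rangle=\langle U_j\rangle$, where $j$ is the first premise place of $\nu_i$ with the same variable. Every map from nulls to $\{p,q\}$ determines a run of the variable test. By induction on $i$, this run substitutes the image of $\langle y\rangle$ for $y$.
\begin{enumerate}\setcounter{enumi}{2}
\item \emph{If premise places $j,j'$ carry the same variable, then $\langle U_j\rangle=\langle U_{j'}\rangle$.} Otherwise a map that separates the two nulls would violate a check.
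\end{enumerate}
By item 3, we can define $\theta_i$ by sending the variable at premise place $j$ of $\nu_i$ to $\langle U_j\rangle$, and each existential variable $v$ to $(i,v)$. It sends the variable at conclusion place $j$ to $\langle y_j\rangle$. By item 2, every instantiated premise atom is then an instantiated conclusion atom of an earlier node. So $\theta_1,\dots,\theta_r$ form a derivation that uses $\sigma_0$.

By Lemma~\ref{wit}, the instance is positive exactly when $M$ and $N$ are not synonymous. \qed

\subsection{Proof of Theorem \ref{apart}}

Step 4 above used arguments that read the ASP variables of $M$ and $N$. When this is forbidden, an argument behaves in the same way for all values of those variables, and we can use it as an existential quantifier.

Finite satisfiability is undecidable for relational sentences $\varphi=\forall X\exists Y\forall Z\,\psi$ with $\psi$ quantifier-free and without equality, since these form a conservative reduction class \cite[Chapter~3]{BGG}. Write $\psi$ as a conjunction of clauses $\chi_j$. We use ``true'' and $\overline{\chi_j}$ as in the proof of Theorem~\ref{three}. With fresh predicates $r$ and $s$, let
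\begin{align*}
P&=(\lif s(X).)\cup\bigcup_j\big(\lif r(X,Y),\overline{\chi_j}.\big),\\
M&=\lambda x.\big(P\cup x@(\lambda y.r(X,y))\big),\\
N&=\lambda x.\big(P\cup x@(\lambda y.r(X,y))\cup x@(\lambda y.s(y))\big).
\end{align*}

Suppose that $\varphi$ has a finite model, and name its elements $c_1,\dots,c_m$. Make $s$ false everywhere, and make $r$ true of the pairs that satisfy $\forall Z\,\psi$. The formula
\[
F=\lambda f.(\lif\naf f@c_1,\dots,\naf f@c_m.)
\]
has no ASP variables. In this interpretation $M@F$ holds and $N@F$ does not, so they are not synonymous.

Conversely, suppose that $F$ does not contain $X$ and that $M@F$ and $N@F$ are not synonymous. By Lemma~\ref{wit}, $M@F$ holds in some $I$ in which $F@(\lambda y.s(y))$ has value $0$ at some $\alpha_0$. As $P$ holds, $\lambda y.s(y)$ denotes the constant function $0$ from $D_e$ to $D_l$. Take any $u\in D_e$, and change $\alpha_0$ by sending $X$ to $u$. The function denoted by $F$ is unchanged, and $F@(\lambda y.r(X,y))$ has value $1$. So $\lambda y.r(X,y)$ does not denote the constant function $0$. That is, $r(u,u')$ is true for some $u'\in D_e$. As $P$ holds, the pair $(u,u')$ satisfies $\forall Z\,\psi$. Hence the true atoms of $I$ form a finite model of $\varphi$. \qed

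\section{Conclusion}

We extended strong equivalence from programs to the word meanings of the typed ASP $\lambda$-calculus, and determined its complexity in the function-free case for every bound on the order. Up to order three, two normal formulas can be compared within the same complexity class as two programs with variables. This covers the orders used in \cite{BDGG}. The procedure relies on arguments being non-erasing and on their access to ASP variables, and Theorem~\ref{apart} shows that the second feature cannot be dropped. From order four on, synonymy is not recursively enumerable, so no effective proof system derives exactly the synonymous pairs.

\begin{thebibliography}{99}

\bibitem{BDGG} C.~Baral, J.~Dzifcak, M.~A.~Gonzalez and A.~Gottesman. Typed answer set programming lambda calculus theories and correctness of inverse lambda algorithms with respect to them. \emph{Theory and Practice of Logic Programming} 12, 2012. arXiv:1210.5670.

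\bibitem{BV} C.~Beeri and M.~Y.~Vardi. The implication problem for data dependencies. In \emph{Proc.\ ICALP}, LNCS 115, 73--85, 1981.

\bibitem{BGG} E.~B\"orger, E.~Gr\"adel and Y.~Gurevich. \emph{The Classical Decision Problem}. Springer, 1997.

\bibitem{CGK} A.~Cal\`{\i}, G.~Gottlob and M.~Kifer. Taming the infinite chase: query answering under expressive relational constraints. \emph{Journal of Artificial Intelligence Research} 48, 115--174, 2013.

\bibitem{CCKR} A.~Charalambidis, G.~Chatziagapis, B.~Kostopoulos and P.~Rondogiannis. Equilibrium semantics and strong equivalence for higher-order logic programs. arXiv:2606.02387, 2026.

\bibitem{Dud} A.~Dudenhefner. Mechanized undecidability of higher-order beta-matching. In \emph{Proc.\ FSCD}, LIPIcs 337, 2025. Extended version: arXiv:2602.02091.

\bibitem{EFTW} T.~Eiter, M.~Fink, H.~Tompits and S.~Woltran. Strong and uniform equivalence in answer-set programming: characterizations and complexity results for the non-ground case. In \emph{Proc.\ AAAI}, 695--700, 2005.

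\bibitem{Lewis} H.~R.~Lewis. Complexity results for classes of quantificational formulas. \emph{Journal of Computer and System Sciences} 21, 317--353, 1980.

\bibitem{LPV} V.~Lifschitz, D.~Pearce and A.~Valverde. Strongly equivalent logic programs. \emph{ACM Transactions on Computational Logic} 2, 526--541, 2001.

\bibitem{Lin} F.~Lin. Reducing strong equivalence of logic programs to entailment in classical propositional logic. In \emph{Proc.\ KR}, 170--176, 2002.

\bibitem{Loader98} R.~Loader. Unary PCF is decidable. \emph{Theoretical Computer Science} 206, 317--329, 1998.

\bibitem{Loader01} R.~Loader. Finitary PCF is not decidable. \emph{Theoretical Computer Science} 266, 341--364, 2001.

\bibitem{Milner} R.~Milner. Fully abstract models of typed $\lambda$-calculi. \emph{Theoretical Computer Science} 4, 1--22, 1977.

\bibitem{Pearce} D.~Pearce. A new logical characterisation of stable models and answer sets. In \emph{Non-Monotonic Extensions of Logic Programming}, LNCS 1216, 57--70, 1997.

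\bibitem{Turner} H.~Turner. Strong equivalence made easy: nested expressions and weight constraints. \emph{Theory and Practice of Logic Programming} 3, 609--622, 2003. arXiv:cs/0312029.

\end{thebibliography}

\end{document}
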